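\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{{\bf 1}_n}
\newcommand{\Tmat}{{\cal T}_{\mathrm{mat}}}
\newcommand{\cp}{\mathsf{p}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cx}{\mathsf{x}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Two Tokens per Dimension: A Sharp Threshold for Solving\\ Single Layer Self-Attention in Matrix Multiplication Time\\ on Smoothed, Centered Prompts}
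\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models are built from attention layers, so a basic question about training them is how fast one layer can be fitted. Gao, Song, Wang and Yin studied the objective whose self-attention form is
\begin{align*}
L(X,Y)=\|D(X)^{-1}\exp(AXA^\top)AY-B\|_F^2 .
\end{align*}
Here $A\in\R^{n\times d}$ is a prompt of $n$ tokens, $B\in\R^{n\times d}$ is the target, $D(X)$ is the softmax normalization, and both $X,Y\in\R^{d\times d}$ are trained. Their method runs in matrix multiplication time, given strong regularization and a starting point near a minimizer.

We determine, up to lower order terms in $n$, when such a running time is possible with neither assumption. Let the prompt be centered (its tokens sum to zero) and smoothed by centered Gaussian noise of size $\sigma$. For large $d$ and every constant $\gamma\in(0,1)$ we prove the following.
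\begin{itemize}
\item If $d<n\le 2d-6\sqrt d$, then with high probability $O(d^\omega)$ arithmetic operations find weights of loss at most $\epsilon$, for any target. If $n\le(2-\gamma)d$ and the inputs have bounded entries, these weights have norm $\poly(d/(\sigma\epsilon))$.
\item If $2d+d^\gamma\le n\le\poly(d)$, then approximating the optimal loss within $n^{-c}$ is NP-hard, even with noise $\sigma=n^{-c}$. Here $c$ is an absolute constant.
\end{itemize}
Centering can be dropped from both statements if the layer has a trainable output bias. The constant $\omega$ is the matrix multiplication exponent.
\end{abstract}

\section{Introduction}

Large language models (LLMs) rest on the attention mechanism \cite{vsp17}. An attention layer has two kinds of weights. The query-key matrix decides which tokens each token looks at, and the value matrix decides what is read from them. Training adjusts both at once, and the resulting problem is not convex.

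Gao, Song, Wang and Yin \cite{gswy23} formulated this joint problem for one layer, keeping the softmax and both matrices. We study their formulation for self-attention, in which queries, keys and values come from the same prompt.

\begin{definition}[Attention optimization, \cite{gswy23} with $A_1=A_2=A_3$]\label{def:attention}
Let $A,B\in\R^{n\times d}$. For $X\in\R^{d\times d}$, set $D(X):=\diag(\exp(AXA^\top)\one)$ and $f(X):=D(X)^{-1}\exp(AXA^\top)$, where $\exp$ acts entrywise. The task is to minimize
\begin{align*}
L(X,Y):=\|f(X)AY-B\|_F^2
\end{align*}
over $X,Y\in\R^{d\times d}$. The version with an output bias $\beta\in\R^d$ is $L(X,Y,\beta):=\|f(X)AY+\one\beta^\top-B\|_F^2$.
\end{definition}

Let $\Tmat(a,b,c)$ be the cost of an $a\times b$ by $b\times c$ matrix product. The sketched Newton method of \cite{gswy23} takes time $\wt O(\Tmat(n,n,d)+\Tmat(n,d,d)+d^{2\omega})\log(1/\epsilon)$. Its analysis adds a regularizer that dominates the Hessian of $L$, and it assumes a starting point close to a minimizer. The question that motivates that work therefore remains.
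\begin{center}
{\it When can the attention loss itself be minimized globally in matrix multiplication time?}
\end{center}

We answer it in the smoothed model of Spielman and Teng \cite{st04}, where an arbitrary prompt is perturbed by a little noise.

\begin{definition}[Smoothed prompt]\label{def:smoothed}
Let $\Pi:=I_n-\one\one^\top/n$ and $\sigma\in(0,1]$. A $\sigma$-smoothed prompt is $A=A_0+\sigma\Pi G$, where $A_0\in[-3,3]^{n\times d}$ is arbitrary and $G$ has independent standard Gaussian entries. A prompt is centered if $\one^\top A=0$. Thus $A$ is centered exactly when $A_0$ is.
\end{definition}

The answer is a computational phase transition at $n=2d$.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}]\label{thm:informal}
Fix $\gamma\in(0,1)$ and let $d$ be large. Consider Definition~\ref{def:attention} with a centered $\sigma$-smoothed prompt and a target $B\in[-3,3]^{n\times d}$.
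\begin{itemize}
\item {\bf Part 1.} Let $d<n\le 2d-6\sqrt d$. An algorithm with $O(d^\omega)$ arithmetic operations finds $X,Y$ with $L(X,Y)\le\epsilon$, with probability at least $1-1/d$. If $n\le(2-\gamma)d$, their norms are at most $\poly(d/(\sigma\epsilon))$.
\item {\bf Part 2.} Let $2d+d^\gamma\le n\le\poly(d)$. There is an absolute constant $c$ such that, for $\sigma=n^{-c}$, no randomized polynomial time algorithm approximates $\inf L$ within $n^{-c}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{itemize}
For the loss with an output bias, both parts hold without centering.
\end{theorem}

The threshold is the parameter count, since $B$ has $nd$ entries and the layer has $2d^2$ weights. Least squares in $Y$ alone fits only a $d^2$-dimensional space of targets. Part 1 shows that almost all of the $d^2$ weights inside the softmax can be used as well, at the same asymptotic cost as least squares. Part 2 shows that efficient optimization ends almost immediately after the weights run out.

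Part 2 is stronger than worst-case hardness, which cannot locate the threshold. Appending zero columns to a hard instance does not change its optimal loss, so there are hard instances with $n=1.5d$. By Part 1, arbitrarily small noise makes them easy, because large weights can exploit the noise. Our instances above the threshold stay hard under every perturbation of inverse polynomial size, however large the weights are.

\paragraph{Relationship with the Newton method of \cite{gswy23}}
Below the threshold, we obtain a global guarantee with no regularizer and no initialization, and $d^{2\omega}\log(1/\epsilon)$ drops to $d^\omega$. Above it, which includes the regime $n\gg d$ emphasized in \cite{gswy23}, no polynomial time method has such a guarantee unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This does not conflict with local convergence on a regularized loss.

\paragraph{Scope of the assumptions}
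Some treatment of the mean token is needed in Part 1. If all tokens have a positive first coordinate, then $f(X)A$ has a positive column for every $X$. So the bias-free loss stays away from zero whenever $B$ has rank $d$ and $\one^\top B=0$.

The algorithm returns a small $X$ and a large $Y$, so it says nothing about objectives with weight decay. As in \cite{gswy23}, its cost is counted in arithmetic operations. The hardness result needs inverse polynomial noise and accuracy, and its solutions have polynomially large logits. We leave open the window $2d-6\sqrt d<n<2d+d^\gamma$.

\paragraph{Roadmap}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:preli} collects notation and basic facts. Section~\ref{sec:features} proves singular value bounds for quadratic features of a smoothed prompt. Section~\ref{sec:algorithm} gives the algorithm and its analysis. Section~\ref{sec:instance} constructs the hard instances and Section~\ref{sec:soundness} analyzes them.

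\section{Related Work}\label{sec:related}

\paragraph{Attention computation and regression}
Alman and Song characterized when the forward pass \cite{as23} and the gradient \cite{as24} can be computed in almost linear time. These results concern one step of training. The approximate Newton analysis of \cite{gswy23} follows the one for regularized softmax regression in \cite{dls23}.

\paragraph{Global guarantees for attention}
Chen and Li \cite{cl24} learn a multi-head layer from many random Boolean prompts, and \cite{bshk26} learn one head from chosen queries. Both assume that the labels come from an attention layer. Gradient methods converge under the overparameterization and initialization conditions of \cite{wlcc23,shz24}. Goel, Soltanolkotabi and Bartlett \cite{gsb26} treat Gaussian tokens with linear targets. They shrink the query-key matrix and enlarge the value matrix, as we do. Their layer then acts almost linearly, whereas ours cancels the linear term on most columns and uses the quadratic one. Taylor expansions near zero query-key weights are used in \cite{k26} to study identifiability.

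\paragraph{Memorization}
The closest positive results concern memorization. Mahdavi, Liao and Thrampoulidis \cite{mlt24} make the features of multi-head attention linearly independent and then solve for the output weights. For two-layer networks with smooth activations, \cite{mt24} reach the parameter count up to a factor of about two. Obtaining polynomial features from small inner weights is a classical idea \cite{llps93}. We are not aware of an earlier algorithm that reaches the joint parameter count of an attention layer with leading constant one.

\paragraph{Hardness of training}
NP-hardness of training small networks goes back to Blum and Rivest \cite{br92}. It has been transferred to a transformer block with frozen attention matrices \cite{sp26}. Daniely, Srebro and Vardi \cite{dsv23} prove smoothed hardness for learning depth-three ReLU networks under a cryptographic assumption. Our reduction passes through the search for a nonzero $\{0,\pm1\}$ vector in a subspace, in the spirit of van Emde Boas \cite{veb81}.

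\paragraph{Smoothed singular values}
Least singular values of polynomial features of perturbed vectors are a standard tool in tensor methods \cite{bcmv14,besv24}. Section~\ref{sec:features} uses the leave-one-out and net arguments common in that area.

\section{Technique Overview}\label{sec:overview}

\subsection{Algorithm}

\paragraph{Why $2d$ appears}
For small $X$ and a centered prompt, $f(X)A\approx AXC$ with $C=A^\top A/n$. So the largest part of the attention output lies in $\col(A)$. If $B$ has rank $d$, then $Y$ must be invertible and cannot discard this part. Hence $\col(A)$ and $\col(B)$ have to nearly meet. Two $d$-dimensional subspaces of $\R^n$ are forced to share a nonzero vector exactly when $n<2d$.

\paragraph{Two scales}
We take $X=tX_1+t^2X_2$, where $X_1$ has rank $r\approx\sqrt{2d}$ and $AX_1$ nearly lies in that intersection. The term of order $t$ fits $r$ directions of the target. On the kernel of this term, the output has order $t^2$. It consists of a linear function of $X_2$ and about $r^2/2\approx d$ quadratic features created by $X_1$. Modulo $\col(A)$, only the quadratic features remain, and we solve for $Y$. Inside $\col(A)$, we then solve for $X_2$. Both steps are linear.

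\subsection{Hardness}

\paragraph{Removing the value matrix}
We make $B$ of rank $d$. Then every linear relation among the rows of $B$ must hold among the rows of $f(X)A$, whatever $Y$ is. The reduction uses only such relations.

\paragraph{Two tokens control one row of $X$}
Suppose that two tokens differ only in coordinate $i$, have opposite signs there, and have the same target. Monotonicity of softmax then bounds row $i$ of $X$ by the rows that act on their common part. This holds at every scale of $X$. One such pair per coordinate bounds all of $X$ by a single row $\theta$, which stops large weights from exploiting the noise. These pairs account for $2d$ tokens, up to lower order terms.

\paragraph{Eight tokens decode the formula}
We place eight tokens on a line and give them collinear targets. This prescribes, up to a factor, derivatives of the cumulant generating function of the numbers $\langle\theta,a_j\rangle$. A positivity argument forces these numbers close to $\{0,\pm1\}$, with at least one near $\pm1$. A few further tokens make such a $\theta$ a satisfying assignment.

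\section{Preliminary}\label{sec:preli}

Section~\ref{sub:facts} lists probabilistic facts. Section~\ref{sub:mean} studies a single row of attention.

\paragraph{Notation}
The rows of $A$ and $B$ are $a_j$ and $b_j$, viewed as column vectors. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i(\cdot)$ for the $i$-th largest singular value, $H^+$ for the pseudoinverse, $\circ$ for the entrywise product, and $H^{\circ2}:=H\circ H$. A Gaussian matrix has independent standard Gaussian entries.

For $U\in\R^{n\times r}$ with columns $u_1,\dots,u_r$, the matrix $U^{(2)}$ has the $r(r+1)/2$ columns $u_a\circ u_a$ and $\sqrt2\,u_a\circ u_b$ for $a<b$. For $S\in\R^{n\times r}$ and $\alpha\in\R^n$,
\begin{align}\label{eq:lift}
(US^\top)^{\circ2}=U^{(2)}(S^{(2)})^\top,\qquad \|\alpha^\top U^{(2)}\|=\|U^\top\diag(\alpha)U\|_F .
\end{align}
We fix $\omega>2$ with $\Tmat(d,d,d)=O(d^\omega)$. Square roots, comparisons and Gaussian samples count as arithmetic operations. For matrices of dimensions $O(d)$, kernels, orthonormal bases and full-rank pseudoinverses then cost $O(d^\omega)$ operations \cite{s73,bh74,imh82}. Throughout, $d$ exceeds a constant that may depend on $\gamma$.

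\subsection{Basic Facts}\label{sub:facts}

\begin{fact}\label{fac:gauss}
Let $G\in\R^{p\times q}$ be a Gaussian matrix with $p\ge q$, and let $\tau>0$.
\begin{itemize}
\item {\bf Part 1.} A Gaussian variable with standard deviation at least $\sigma$ and any mean lies in $[-\tau,\tau]$ with probability at most $\tau/\sigma$.
\item {\bf Part 2.} For every fixed $H$, $\Pr[\sigma_q(H+\sigma G)\le\tau]\le q(\tau\sqrt q/\sigma)^{p-q+1}$.
\item {\bf Part 3.} If $p\le 2d$, then $\Pr[\|G\|>d]\le e^{-d}$.
\end{itemize}
\end{fact}
\begin{proof}
Parts 1 and 3 are standard. For Part 2, if $\sigma_q\le\tau$, then some column is within $\tau\sqrt q$ of the span of the others. Condition on the others and apply Part 1 in $p-q+1$ orthonormal directions normal to their span.
\end{proof}

\begin{fact}[Carbery and Wright \cite{cw01}]\label{fac:cw}
For a nonzero polynomial $p$ of degree at most two and a standard Gaussian vector $g$, we have $\Pr[|p(g)|\le\tau(\mathbb E\,p(g)^2)^{1/2}]=O(\sqrt\tau)$.
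\end{fact}

\subsection{The Mean Map}\label{sub:mean}

\begin{definition}\label{def:mean}
For a prompt $A$, let $\ov A:=\Pi A$ have rows $\ov a_i$, and let $C:=\ov A^\top\ov A/n$. Define
\begin{align*}
m(\theta):=\frac{\sum_i\exp(\langle\theta,\ov a_i\rangle)\,\ov a_i}{\sum_i\exp(\langle\theta,\ov a_i\rangle)},\qquad M(X):=f(X)\ov A .
\end{align*}
\end{definition}
Softmax is unchanged by a common shift of its arguments, so row $j$ of $M(X)$ is $m(X^\top a_j)$. Since $f(X)\one=\one$,
\begin{align}\label{eq:center}
f(X)A=M(X)+\one\one^\top A/n .
\end{align}

\begin{lemma}\label{lem:mean}
Suppose that $R\ge1$ and $\|\ov a_i\|\le R$ for all $i$. Then, for all $\theta\in\R^d$:
\begin{itemize}
\item {\bf Part 1.} The map $m$ is $R^2$-Lipschitz, and $\|m(\theta)\|\le R^2\min\{\|\theta\|,1\}$.
\item {\bf Part 2.} $\|m(\theta)-C\theta-\frac1{2n}\ov A^\top(\ov A\theta)^{\circ2}\|\le 11R^4\|\theta\|^3$.
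\item {\bf Part 3.} $\langle\theta,m(\theta)\rangle\ge\max_i\langle\theta,\ov a_i\rangle-\log n$.
\item {\bf Part 4.} If $\sigma_d(\ov A)\ge1/2$, then $\langle\theta,m(\theta)\rangle\ge\|\theta\|\min\{\|\theta\|,1\}/(30nR)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first three derivatives of $m$ are the second, third and fourth cumulants of $\ov a_i$ under the softmax distribution.

{\bf Proof of Part 1.} The covariance has norm at most $R^2$. Also $m(0)=0$ and $\|m(\theta)\|\le R$.

{\bf Proof of Part 2.} At $\theta=0$ the second and third cumulants equal the moments. The fourth cumulant has norm at most $64R^4$ everywhere. Apply Taylor's theorem.

{\bf Proof of Part 3.} The left side equals $\log\sum_i\exp(\langle\theta,\ov a_i\rangle)$ minus the entropy of the softmax distribution.

{\bf Proof of Part 4.} For a unit vector $u$, the function $g(t):=\langle u,m(tu)\rangle$ is nondecreasing, and $g(0)=0$. For $0\le t\le1/R$, every softmax probability is at least $e^{-2}/n$. So $g'(t)\ge e^{-2}\|\ov Au\|^2/n\ge1/(30n)$ on that interval.
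\end{proof}

\section{Quadratic Features of a Smoothed Prompt}\label{sec:features}

Section~\ref{sub:keys} treats the tokens as keys and values. Section~\ref{sub:queries} treats them as queries. The following parameters are used here and in Section~\ref{sec:algorithm}.

\begin{definition}\label{def:parameters}
Let $d<n\le2d-6\sqrt d$, $k:=n-d$, and $\epsilon\in(0,1)$.
\begin{itemize}
\item $r$ is the largest integer such that $r_2:=r(r+1)/2$ satisfies $2r+r_2\le d$.
\item $E\in\R^{d\times r}$ consists of the first $r$ columns of $I_d$, and $S:=\ov AE$.
\item $\Lambda:=d/(\sigma\epsilon)$, and $\poly$ means $\Lambda^{O(1)}$, with an exponent that may depend on $\gamma$.
\end{itemize}
\end{definition}
We have $r\le\sqrt{2d}\le2d-n$. By maximality, $r_2\ge d-3r-2\ge k+r+1$.

\subsection{Keys and Values}\label{sub:keys}

\begin{lemma}\label{lem:keys}
Let $A$ be a $\sigma$-smoothed prompt. With probability $1-O(d^{-2})$:
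\begin{itemize}
\item {\bf Part 1.} $\|A\|\le\poly$ and $\sigma_d(A)\ge\sigma_d(\ov A)\ge1/\poly$.
\item {\bf Part 2.} $\sigma_{1+r+r_2}([\one,S,S^{(2)}])\ge1/\poly$.
\item {\bf Part 3.} $\sigma_{r+r_2}(\ov A^\top[S,S^{(2)}])\ge1/\poly$.
\item {\bf Part 4.} For $\ell:=d-\lceil\gamma d/4\rceil$, every submatrix $A_J$ of $\ell$ rows has $\sigma_\ell(A_J)\ge1/\poly$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} In an orthonormal basis of $\one^\perp$, the matrix $\ov A$ is a fixed matrix plus $\sigma$ times an $(n-1)\times d$ Gaussian matrix. Apply Fact~\ref{fac:gauss}.

{\bf Proof of Part 2.} Let $\wt S$ consist of the first $r$ columns of $A_0+\sigma G$. Its rows are independent. Put $q:=1+r+r_2\le n$, and let $\Psi$ consist of the first $q$ rows of $[\one,\wt S,\wt S^{(2)}]$.

Fix a row of $\Psi$, condition on the others, and choose a unit vector normal to them. Its inner product with the remaining row is $p(s_0+\sigma g)$. Here $p$ has degree at most two and coefficient norm at least one, $s_0\in[-3,3]^r$, and $g$ is standard Gaussian. The substitution $s=s_0+\sigma g$ and the passage to the Hermite basis each change the coefficient norm by a factor of at most $\poly$. So $\mathbb E\,p(s_0+\sigma g)^2\ge1/\poly$.

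By Fact~\ref{fac:cw} and a union bound, with probability $1-d^{-2}$ every row of $\Psi$ is at distance at least $1/\poly$ from the span of the others. Then $\sigma_q(\Psi)\ge1/\poly$. Finally, the rows of $S$ are those of $\wt S$ translated by a common vector of norm at most $\poly$. Such a translation and its inverse act on quadratic polynomials with norm at most $\poly$.

{\bf Proof of Part 3.} Condition on $S$ satisfying Part 2, and put $H:=\Pi[S,S^{(2)}]$. Since $\|Hx\|=\min_{y\in\R}\|y\one+[S,S^{(2)}]x\|$, we have $\sigma_{r+r_2}(H)\ge1/\poly$. Let the columns of $P$ be an orthonormal basis of $\col(H)$. Let $A_0'$ and $G'$ be the last $d-r$ columns of $A_0$ and $G$. The last $d-r$ rows of $\ov A^\top[S,S^{(2)}]$ are
\begin{align*}
(A_0'^\top P+\sigma G'^\top P)\,P^\top H .
\end{align*}
The matrix $G'^\top P$ is Gaussian of size $(d-r)\times(r+r_2)$, and $d-r\ge r+r_2$. Apply Fact~\ref{fac:gauss}.

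{\bf Proof of Part 4.} The columns of $A_J$ are independent with covariance $\sigma^2(I_\ell-{\bf 1}_\ell{\bf 1}_\ell^\top/n)\succeq(\sigma^2/n)I_\ell$. So $A_J$ is $\sigma/\sqrt n$ times a Gaussian matrix, plus an independent matrix. Apply Fact~\ref{fac:gauss} to $A_J^\top$ with $\tau=\sigma/(d\sqrt{dn})$. The failure probability, summed over all $J$, is at most $2^n\cdot d\cdot d^{-\gamma d/4}\le d^{-2}$.
\end{proof}

\subsection{Queries}\label{sub:queries}

Our query features are chosen near $\col(A)\cap\col(B)$, so they depend on the noise in $A$. The next lemma allows arbitrary dependence of this kind.

\begin{lemma}\label{lem:queries}
Suppose that
\begin{itemize}
\item $A$ is a $\sigma$-smoothed prompt, and $N\in\R^{n\times k}$ is an orthonormal basis of $\ker(A^\top)$;
\item $\Xi_0\in\R^{d\times r}$ and $\eta_1\in(0,1]$ may depend on $A$;
\item $\Xi:=\Xi_0+\eta_1G_1$ for an independent Gaussian matrix $G_1$, and $U:=A\Xi$.
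\end{itemize}
Then:
\begin{itemize}
\item {\bf Part 1.} $N^\top U^{(2)}$ has rank $k$ almost surely.
\item {\bf Part 2.} Let $n\le(2-\gamma)d$, let $A$ satisfy the conclusions of Lemma~\ref{lem:keys}, and let $\|\Xi_0\|,1/\eta_1\le\poly$. Then $\sigma_k(N^\top U^{(2)})\ge1/\poly$ with probability at least $1-d^{-2}$ over $G_1$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} We must show that $[A,(A\Xi)^{(2)}]$ has rank $n$. Its minors are polynomials in $(G,\Xi)$, and $\Xi$ has a density given $G$. So it is enough to find one pair $(A,\Xi)$ of rank $n$ in which $A$ has the column means of $A_0$.

Take $\Xi=E$. By Part 2 of Lemma~\ref{lem:keys} and a translation, we can choose the first $r$ columns $U$ of $A$ so that $U^{(2)}$ has rank $r_2$. The space $\col(U^{(2)})$ is not contained in $\one^\perp$, since it contains a nonzero entrywise square. Hence it has a complement $\mathcal W\subseteq\one^\perp$, of dimension $n-r_2\le d-r-1$.

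Among the other $d-r$ columns of $A$, make one with the largest absolute mean constant. Choose the centered parts of the rest to span $\mathcal W$. Either $\one\in\col(A)$ or all these means vanish. In both cases $\mathcal W\subseteq\col(A)$.

{\bf Proof of Part 2.} Fix a unit vector $\alpha\in\ker(A^\top)$ and put $H_\alpha:=A^\top\diag(\alpha)A$.

{\it Step 1: $H_\alpha$ has many large singular values.} Let $J$ index the $\ell$ entries of $\alpha$ of largest absolute value, and let $\mu:=\min_{j\in J}|\alpha_j|$. Then
\begin{align*}
\sigma_\ell(A_J)/\sqrt n\le\|A_J^\top\alpha_J\|=\|A_{J^c}^\top\alpha_{J^c}\|\le\|A\|\sqrt n\,\mu,
\end{align*}
where the first step uses $\|\alpha_J\|\ge1/\sqrt n$ and the second uses $A^\top\alpha=0$. So $\mu\ge1/\poly$, and $\|\diag(\alpha)Ax\|\ge\|x\|/\poly$ on a subspace of dimension $\ell$.

Restrict this subspace by the $k$ linear conditions $\diag(\alpha)Ax\in\col(A)$. At least $\ell-k\ge\gamma d/2$ dimensions remain, and on them $\|H_\alpha x\|\ge\sigma_d(A)\|\diag(\alpha)Ax\|$. Thus $H_\alpha$ has at least $\gamma d/2$ singular values above some $\tau_1\ge1/\poly$ that does not depend on $\alpha$.

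{\it Step 2: a small ball bound.} Let $x_1,\dots,x_r$ be the columns of $\Xi$, and put $v_b:=H_\alpha x_b$. Call $b$ bad if $v_b$ is within $\tau_2:=\eta_1\tau_1/\Lambda$ of the span of $v_1,\dots,v_{b-1}$. After projecting away this span, $H_\alpha$ still has at least $\gamma d/2-r\ge\gamma d/4$ singular values above $\tau_1$. So, given $x_1,\dots,x_{b-1}$, the index $b$ is bad with probability at most $\Lambda^{-\gamma d/4}$. For any $j$, the probability of at least $j$ bad indices is at most $r^j\Lambda^{-j\gamma d/4}$.

Let $0<\delta\le\eta_1\tau_2/2$. Condition on $x_1,\dots,x_{b-1}$, and suppose that fewer than $j$ of these indices are bad. Reveal $\langle v_a,x_b\rangle$ for $a=1,\dots,b-1$ in order. When $a$ is not bad, the conditional standard deviation is at least $\eta_1\tau_2$. So all these numbers lie in $[-2\delta,2\delta]$ with probability at most $(2\delta/(\eta_1\tau_2))^{\max\{b-j,0\}}$. They are entries of $\Xi^\top H_\alpha\Xi$. Multiplying over $b$ and using Eq.~\eqref{eq:lift},
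\begin{align}\label{eq:smallball}
\Pr[\|\alpha^\top U^{(2)}\|\le2\delta]\le\Big(\frac{2\delta}{\eta_1\tau_2}\Big)^{(r-j)^2/2}+r^j\Lambda^{-j\gamma d/4}.
\end{align}

{\it Step 3: a net.} Choose a constant $c\ge1$ such that $2/(\eta_1\tau_2)\le\Lambda^c$, and such that $3\|U^{(2)}\|\le\Lambda^c$ whenever $\|G_1\|\le d$. Put
\begin{align*}
c':=(4c+2)/\gamma,\qquad\delta:=\Lambda^{-c'},\qquad j:=\lceil4(c+c'+2)/\gamma\rceil .
\end{align*}
For large $d$ we have $(r-j)^2/2\ge(1-\gamma/2)d$ and $r^j\le\Lambda^d$. The unit sphere of $\ker(A^\top)$ has a $3\delta\Lambda^{-c}$-net of size at most $\Lambda^{(c+c')(1-\gamma)d}$. Summed over this net, each term of Eq.~\eqref{eq:smallball} is at most $\Lambda^{-d}$. Outside these events and the event $\|G_1\|>d$, every unit $\alpha\in\ker(A^\top)$ has $\|\alpha^\top U^{(2)}\|\ge\delta$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:algorithm}

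This section proves Part 1 of Theorem~\ref{thm:informal}. In Algorithm~\ref{alg:main}, $G_1\in\R^{d\times r}$ and $G_2\in\R^{(d-r)\times(d-r)}$ are fresh Gaussian matrices.

\begin{algorithm}[!ht]
\caption{Fitting attention at two scales}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{TwoScaleFit}{$A,B,\epsilon$}
\State Form $\ov A,C,r,E,S$, and set $\epsilon_1\gets\epsilon/(4+4\|B\|_F)$
\State {\it /* First order */}
\State Find $V=[U_0,V_2]\in\R^{n\times d}$ with $V^\top V=I_d$ and $\col(B)\subseteq\col(V)$,
\Statex \hspace{3em} whose first $r$ columns $U_0$ lie in $\col(A)$
\State $\eta_1\gets\epsilon_1/(d+d\|A\|_F)$, \quad $\Xi\gets A^+U_0+\eta_1G_1$, \quad $U\gets A\Xi$
\State $X_1\gets\Xi E^\top$, \quad $Y_1\gets(E^\top C)^+$
\State {\it /* Second order */}
\State $Q\gets\frac1{2n}(US^\top)^{\circ2}\,\ov A$, \quad $\eta_2\gets\epsilon_1/(d+d\|Q\|_F)$
\State Find orthonormal bases $N$ of $\ker(A^\top)$ and $F$ of $\ker(E^\top C)$
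\State $Y_2\gets F\big((N^\top QF)^+N^\top V_2+\eta_2G_2\big)$
\State $X_2\gets A^+(V_2-QY_2)(CY_2)^+$
\State {\it /* Combination */}
\State $R\gets2+\|A\|_F+\|X_1\|_F+\|X_2\|_F+\|Y_1\|_F+\|Y_2\|_F$, \quad $t\gets\epsilon_1/(100nR^{11})$
\State \Return $X=tX_1+t^2X_2$, \quad $Y=[t^{-1}Y_1,\,t^{-2}Y_2]V^\top B$, \quad $\beta=-Y^\top A^\top\one/n$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Below the threshold]\label{thm:upper}
Suppose that
\begin{itemize}
\item $\gamma,\epsilon\in(0,1)$, $d$ is sufficiently large in terms of $\gamma$, and $d<n\le2d-6\sqrt d$;
\item $A$ is a $\sigma$-smoothed prompt;
\item $B\in[-3,3]^{n\times d}$ is arbitrary and may depend on $A$.
\end{itemize}
Then Algorithm~\ref{alg:main} uses $O(d^\omega)$ arithmetic operations, and with probability at least $1-1/d$:
\begin{itemize}
\item {\bf Part 1.} $L(X,Y,\beta)\le\epsilon^2$ and $\|X\|\le1$. If $A$ is centered, then $\beta=0$.
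\item {\bf Part 2.} If $n\le(2-\gamma)d$, then $\|Y\|,\|\beta\|\le(d/(\sigma\epsilon))^{O(1)}$, with an exponent depending only on $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
The algorithm performs $O(1)$ operations on matrices of dimensions $O(d)$, which gives the running time. We work on the event that Lemma~\ref{lem:keys} holds and $\|G_1\|,\|G_2\|\le d$. All failure probabilities below add up to $O(d^{-2})$.

{\bf Proof of Part 1.} Any $d$-dimensional space containing $\col(B)$ meets $\col(A)$ in dimension at least $2d-n\ge r$. So $V$ exists, and $\|U-U_0\|\le\epsilon_1$.

By Eq.~\eqref{eq:lift},
\begin{align}\label{eq:factor}
N^\top QF=\frac1{2n}\,(N^\top U^{(2)})\cdot((S^{(2)})^\top\ov AF).
\end{align}
By Part 3 of Lemma~\ref{lem:keys}, for each $w\in\R^{r_2}$ there is a $y$ with $S^\top\ov Ay=0$, $(S^{(2)})^\top\ov Ay=w$ and $\|y\|\le\poly\cdot\|w\|$. Since $E^\top C=S^\top\ov A/n$, this $y$ lies in $\col(F)$. So the second factor in Eq.~\eqref{eq:factor} is onto, with $\sigma_{r_2}\ge1/\poly$. The first factor is onto by Lemma~\ref{lem:queries}. Hence $N^\top QF$ is onto, and
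\begin{align*}
\|N^\top(V_2-QY_2)\|=\eta_2\|N^\top QFG_2\|\le\epsilon_1 .
\end{align*}
Because of $G_2$, the matrix $CY_2$ has full column rank almost surely. So $AX_2CY_2=(I_n-NN^\top)(V_2-QY_2)$, which gives
\begin{align}\label{eq:second}
\|(AX_2C+Q)Y_2-V_2\|\le\epsilon_1 .
\end{align}

Next, $\|X\|\le2tR\le1$ and $\|X^\top a_j\|\le2tR^2$. Apply Part 2 of Lemma~\ref{lem:mean} to every row. The Taylor remainder is at most $88t^3R^{10}$ per row. Replacing $X$ by $tX_1$ in the quadratic term costs at most $2t^3R^7$ per row. Since $AX_1\ov A^\top=US^\top$, we get
\begin{align*}
M(X)=t\,UE^\top C+t^2(AX_2C+Q)+\mathcal E,\qquad\|\mathcal E\|\le90\sqrt n\,t^3R^{10}.
\end{align*}
Also $\|AX_2C+Q\|\le\sqrt nR^7$. Therefore
\begin{align*}
\|t^{-1}M(X)Y_1-U_0\|&\le\|U-U_0\|+100\sqrt n\,tR^{11}\le2\epsilon_1,\\
\|t^{-2}M(X)Y_2-V_2\|&\le\epsilon_1+90\sqrt n\,tR^{11}\le2\epsilon_1,
\end{align*}
where the first line uses $E^\top CY_1=I_r$, and the second uses $E^\top CY_2=0$ and Eq.~\eqref{eq:second}. Since $VV^\top B=B$, we conclude that $\|M(X)Y-B\|_F\le4\epsilon_1\|B\|_F\le\epsilon$. By Eq.~\eqref{eq:center}, $f(X)AY+\one\beta^\top=M(X)Y$.

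{\bf Proof of Part 2.} Part 2 of Lemma~\ref{lem:queries} applies with $\Xi_0=A^+U_0$. So Eq.~\eqref{eq:factor} gives $\sigma_k(N^\top QF)\ge1/\poly$, and $\|Y_2\|\le\poly$. Fact~\ref{fac:gauss}, applied to $G_2$, gives $\sigma_{d-r}(Y_2)\ge\eta_2d^{-4}\ge1/\poly$ with probability at least $1-d^{-2}$. Also $\sigma_d(C)\ge1/\poly$. Hence $R$, $1/t$, $\|Y\|$ and $\|\beta\|$ are at most $\poly$.
\end{proof}

\section{Hard Instances Just Above the Threshold}\label{sec:instance}

Section~\ref{sub:hard_main} states the result. Section~\ref{sub:prompt} defines the prompt and Section~\ref{sub:target} the target. From now on, $\poly$ means $n^{O(1)}$ with an absolute exponent, which does not depend on the constants $c_0,c_1$ below.

\subsection{Main Result}\label{sub:hard_main}

A positive NAE-3SAT formula has $v$ variables and $h$ clauses, each consisting of three distinct variables. It is satisfiable if there are signs $\chi_i\in\{\pm1\}$ such that every clause has sum $\pm1$. Deciding this is NP-complete \cite{s78}.

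\begin{theorem}[Above the threshold]\label{thm:lower}
There are absolute constants $0<c_0<c_1$ for which the following is true. Suppose that
\begin{itemize}
\item $\varphi$ is a positive NAE-3SAT formula with $v$ variables and $h$ clauses;
\item $d$ is sufficiently large and $40(v+h)\le\min\{n-2d,\,d^{1/3}\}$.
\end{itemize}
In time $\poly(n)$ we can construct rational $A,B\in[-3,3]^{n\times d}$ with $A$ centered. For all $A',B'$ whose entries are within $n^{-c_1}$ of those of $A,B$, the loss $L'$ of the instance $(A',B')$ satisfies:
\begin{itemize}
\item {\bf Part 1.} If $\varphi$ is satisfiable, then $L'(X,Y)\le n^{-2c_0}/4$ for some $X,Y$ of norm $\poly(n)$.
\item {\bf Part 2.} Otherwise, $L'(X,Y,\beta)>n^{-2c_0}$ for all $X,Y,\beta$.
\end{itemize}
\end{theorem}

\subsection{The Prompt}\label{sub:prompt}

\begin{definition}[Coordinates]
The $d$ coordinates are of three kinds.
\begin{itemize}
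\item The formula coordinates are $\cx_0,\cx_1,\dots,\cx_v$.
\item The control coordinates form the set $\mathcal I:=\{\cp,\ca,\cb,\cc_1,\dots,\cc_v\}$.
\item The remaining $d-2v-4$ coordinates form the padding set $\mathcal J$.
\end{itemize}
We number $\mathcal I\cup\mathcal J$ by $1,2,\dots,d-v-1$. For $i\in\mathcal I\cup\mathcal J$, the address of $i$ is $o_i:=n^{-4}((i-1)e_\ca+e_\cb)$.
\end{definition}

\begin{definition}[Tokens]\label{def:tokens}
The rows of $A$ are listed below. Every choice of signs is included.
\begin{itemize}
\item Formula tokens: $\pm e_{\cx_i}$ for $0\le i\le v$; \ $(\pm e_{\cx_i}\pm e_{\cx_0})/2$ for $1\le i\le v$; \ and $\pm(e_{\cx_i}+e_{\cx_j}+e_{\cx_l})$ for each clause $\{i,j,l\}$.
\item Control tokens: $\pm e_i$, $\pm2e_i$ and $o_i$ for $i\in\mathcal I$.
\item Padding tokens: $o_j+2e_j$ and $o_j-e_j$ for $j\in\mathcal J$.
\item Gates: $\pm e_\cp\pm e_\ca$, \ $\pm e_\cp\pm e_\cb$, \ and $\pm e_\cb\pm e_{\cc_i}$ for $1\le i\le v$.
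\item Probes: $\pm tn^{-9}e_\cp$ for $t\in\{1,2,3\}$.
\item Centering tokens: $z/3$ and $2z/3$, where $z$ is minus the sum of all tokens above.
\item Zero tokens, as many as are needed to reach $n$ rows.
\end{itemize}
The beacon of $i$ is the token $2e_i$ if $i\in\mathcal I$, and the token $o_i+2e_i$ if $i\in\mathcal J$.
\end{definition}

There are $2d+11v+2h+25<n$ nonzero tokens, so a zero token is present. The vector $z$ is entrywise nonpositive and supported on $\mathcal J\cup\{\ca,\cb\}$. The prompt is centered, its entries lie in $[-2,2]$, and its tokens have norm at most $\sqrt n$ and $\ell_1$ norm at most $n$. Finally $\sigma_d(A)\ge1$, because $e_i$ is a token for $i\notin\mathcal J$, and the two padding tokens of $j$ differ by $3e_j$.

\subsection{The Target}\label{sub:target}

For $i\in\mathcal I\cup\mathcal J$, define $\pi_i\in\R^d$ by $(\pi_i)_l:=d^2+2il-l^2$ for $l\in\mathcal I\cup\mathcal J$, and by zero on the formula coordinates. Note that $\pi_i=\pi_1+(i-1)(\pi_2-\pi_1)$.

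\begin{definition}[Target]\label{def:target}
Let $X_0$ be the matrix whose only nonzero rows are
\begin{align*}
X_0^\top e_\ca=n^5(\pi_2-\pi_1),\qquad X_0^\top e_\cb=n^5\pi_1,\qquad X_0^\top e_{\cc_i}=n^{-5}e_{\cx_i}\quad(1\le i\le v).
\end{align*}
Put $\kappa:=4v+2h+2$ and $\rho(t):=\sinh t/(n+\kappa(\cosh t-1))$. The target of a token $a$ is
\begin{itemize}
\item $m(X_0^\top a)$, if $a_\cp=0$;
\item $\rho(t)e_{\cx_0}$, if $a$ is the probe $tn^{-9}e_\cp$ with $t\in\{\pm1,\pm2,\pm3\}$;
\item $\mathrm{sign}(a_\cp)\,e_{\cx_0}/\kappa$, otherwise.
\end{itemize}
The rows of $B$ are rational vectors within $2^{-n}$ of these targets. Zero targets are kept exact.
\end{definition}

The construction takes polynomial time and does not use a satisfying assignment.

\begin{lemma}\label{lem:target}
The matrix $B$ has the following properties.
\begin{itemize}
\item {\bf Part 1.} In each of the following pairs of tokens, the two rows of $B$ differ by $O(2^{-n})$:
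\begin{align*}
\pm e_{\cx_i},\qquad e_\cp\pm e_\ca,\qquad e_\cp\pm e_\cb,\qquad e_\cb\pm e_{\cc_i},\qquad(o_j+2e_j,\ o_j-e_j).
\end{align*}
\item {\bf Part 2.} $\sigma_d(\Pi B)\ge1/\poly$.
\item {\bf Part 3.} If $\varphi$ is satisfiable, some $X,Y$ of norm at most $\poly$ have $\|f(X)AY-B\|_F\le\poly\cdot2^{-n}$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that the score $\langle\pi_i,\cdot\rangle$ of the beacon of $i$ exceeds that of every other token by at least $1$. The entries of $\pi_i$ lie in $[0,2d^2]$. The largest is $y:=d^2+i^2$, at position $i$, and all others are at most $y-1$. Also $0\le\langle\pi_i,o_l\rangle\le1/2$ for all $l$. So the beacon of $i$ scores at least $2y$. The other beacons and the gates score at most $2y-1$, and all remaining tokens score at most $y$.

Since $X_0^\top o_i=n\pi_i$, it follows that $m(X_0^\top o_i)$ is within $2^{-n}$ of the beacon of $i$.

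{\bf Proof of Part 1.} For the fourth pair, the queries are $n^5\pi_1\pm n^{-5}e_{\cx_i}$, so both targets are within $2^{-n}$ of the beacon of $1$. In every other pair, the targets are equal by definition.

{\bf Proof of Part 2.} We select $d$ rows of $B$.
\begin{itemize}
\item The tokens $o_i$ for $i\in\mathcal I$ and $o_j+2e_j$ for $j\in\mathcal J$ give the beacons, up to $O(2^{-n})$. On $\mathcal I\cup\mathcal J$, the beacons form a matrix within $1$ of twice the identity.
\item The token $e_\cp$ gives $e_{\cx_0}/\kappa$, up to $2^{-n}$.
\item By Part 2 of Lemma~\ref{lem:mean}, the token $e_{\cc_i}$ gives $n^{-6}A^\top Ae_{\cx_i}$, up to $O(n^{-8.5})$.
\end{itemize}
No token mixes formula coordinates with other coordinates, and the multiset of tokens is invariant under negating $\cx_0$. So $A^\top A\succeq I_d$ preserves the span of $e_{\cx_1},\dots,e_{\cx_v}$. The selected rows therefore form a block diagonal matrix with least singular value at least $n^{-6}$, plus an error of norm $O(n^{-8})$. Thus $\sigma_d(B)\ge n^{-6}/2$. Since $B$ has a zero row, $\|By\|_\infty\le2\|\Pi By\|$ for all $y$. The claim follows.

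{\bf Proof of Part 3.} Let $\chi\in\R^d$ hold a satisfying assignment on $\cx_1,\dots,\cx_v$, the value $1$ on $\cx_0$, and zero elsewhere. Put $X:=X_0+n^9e_\cp\chi^\top$.

The numbers $s_j:=\langle\chi,a_j\rangle$ lie in $\{0,\pm1\}$, and exactly $\kappa$ of them are nonzero. The nonzero ones belong to formula tokens, which come in opposite pairs. Write $e^{ts_j}=1+s_j\sinh t+s_j^2(\cosh t-1)$ and use $\sum_ja_j=\sum_js_j^2a_j=0$. This gives
\begin{align*}
m(t\chi)=\rho(t)\,w,\qquad\text{where }w:=\sum_js_ja_j\text{ and }w_{\cx_0}=v+2 .
\end{align*}
Define $Y$ by $Y^\top w=e_{\cx_0}$ and $Y^\top e_i=e_i$ for $i\ne\cx_0$. Then $\|Y\|\le\poly$, and every probe has exactly its target as output.

If $a_\cp=0$, then $X^\top a=X_0^\top a$ has zero $\cx_0$ coordinate. By the reflection symmetry, so does $m(X_0^\top a)$. Hence $Y^\top$ fixes this vector, and the output is again the target.

Every other token has $a_\cp\in\{\pm1,\pm2\}$ and query $a_\cp n^9\chi+\zeta$, where $\zeta$ vanishes on the formula coordinates and $\|\zeta\|_\infty\le n^7$. The $\kappa/2$ tokens with $s_j=\mathrm{sign}(a_\cp)$ have logit exactly $|a_\cp|n^9$. All others have logit at most $n^8$. So the attention output is within $2^{-n}$ of the mean of those $\kappa/2$ tokens, which is $\mathrm{sign}(a_\cp)w/\kappa$.
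\end{proof}

\section{Analysis of the Reduction}\label{sec:soundness}

Section~\ref{sub:rows} bounds $X$ by one of its rows. Section~\ref{sub:ternary} shows that this row gives every token a score near $\{0,\pm1\}$. Section~\ref{sub:decode} recovers an assignment. We work in the following setting.

\begin{definition}[An approximate fit]\label{def:fit}
Let $\eta:=n^{-c_0}$ for a sufficiently large constant $c_0$. Suppose that
\begin{itemize}
\item the entries of $A',B'$ are within $\eta$ of those of $A,B$;
\item $X,Y,\beta$ have arbitrary norms and satisfy $L'(X,Y,\beta)\le\eta^2$.
\end{itemize}
In this section $m$, $M$ and $\ov a_j$ refer to the prompt $A'$. Put
\begin{align*}
m_j:=m(X^\top a_j'),\qquad\xi:=\min\{\|X\|,1\},\qquad\theta:=n^{-9}X^\top e_\cp .
\end{align*}
\end{definition}
Since $A$ is centered, $\sigma_d(\Pi A')\ge1/2$. So all parts of Lemma~\ref{lem:mean} apply with $R=2\sqrt n$.

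\subsection{One Row Controls the Whole Matrix}\label{sub:rows}

\begin{lemma}\label{lem:rows}
In the setting of Definition~\ref{def:fit}:
\begin{itemize}
\item {\bf Part 1.} $X\ne0$, $Y$ is invertible, and $\|m_j-m_l-Y^{-\top}(b_j-b_l)\|\le\eta\poly\cdot\xi$ for all $j,l$. Moreover, $\|Y^{-1}\|\le\poly\cdot\xi$.
\item {\bf Part 2.} $\|X\|\le\poly\cdot\|\theta\|$. In particular, $\theta\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Multiply the residual by $\Pi$, which removes the bias and the mean token. The matrix $\wt B:=\Pi M(X)Y$ then satisfies $\|\wt B-\Pi B\|\le\eta\poly$. By Lemma~\ref{lem:target}, $\sigma_d(\wt B)\ge1/\poly$. So $Y$ is invertible and $M(X)\ne0$, which forces $X\ne0$. We have
\begin{align*}
\|Y^{-1}\|\le\|M(X)\|/\sigma_d(\wt B)\le\poly\cdot\xi,
\end{align*}
where the first step uses $\wt BY^{-1}=\Pi M(X)$ and the second uses Part 1 of Lemma~\ref{lem:mean}. Hence $\|\Pi M(X)-\Pi BY^{-1}\|\le\eta\poly\cdot\xi$. Subtract row $l$ from row $j$.

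{\bf Proof of Part 2.} Each pair in Part 1 of Lemma~\ref{lem:target} has the form $a_j=y+qe_i$ and $a_l=y-e_i$ with $q\in\{1,2\}$. By Part 1, $\|m_j-m_l\|\le\eta\poly\cdot\xi$. We claim that $u:=X^\top e_i$ satisfies
\begin{align}\label{eq:pair}
\|u\|\le\poly\cdot(\|X^\top y\|+\eta\|X\|).
\end{align}

The two queries differ from $qu$ and $-u$ by vectors of norm at most $\delta:=\|X^\top y\|+\eta\sqrt d\,\|X\|$. If $\|u\|\le120nR^3\delta$, the claim holds. Otherwise, both queries have norm at least $\|u\|/2$, and their directions are within $1/(60nR^3)$ of $u/\|u\|$ and $-u/\|u\|$. Parts 1 and 4 of Lemma~\ref{lem:mean} then give
\begin{align*}
\Big\langle\frac u{\|u\|},\,m_j-m_l\Big\rangle\ge2\min\Big\{\frac{\|u\|}2,1\Big\}\Big(\frac1{30nR}-\frac{R^2}{60nR^3}\Big)\ge\frac{\min\{\|u\|,1\}}{60nR}.
\end{align*}
So $\min\{\|u\|,1\}\le\eta\poly\cdot\xi<1$. Hence $\|u\|\le\eta\poly\cdot\|X\|$, and Eq.~\eqref{eq:pair} holds in this case too.

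Now apply Eq.~\eqref{eq:pair} to all the pairs. For the rows $\cx_i$ we have $y=0$. The rows $\ca$ and $\cb$ are bounded through row $\cp$. The rows $\cc_i$ and the padding rows are bounded through rows $\ca$ and $\cb$. Each chain has length at most two, so $\|X\|\le\poly\cdot(\|\theta\|+\eta\|X\|)$. For large $c_0$, the last term can be absorbed on the left.
\end{proof}

\subsection{The Probes Force Three Values}\label{sub:ternary}

\begin{lemma}\label{lem:ternary}
In the setting of Definition~\ref{def:fit}, let $s_j:=\langle\theta,\ov a_j\rangle$. Then:
\begin{itemize}
\item {\bf Part 1.} $\|\theta\|\le6\sqrt n\log n$.
\item {\bf Part 2.} Every $s_j$ is within $0.01$ of $\{0,\pm1\}$, and some $s_j$ is within $0.01$ of $\{\pm1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W:=\max_js_j-\min_js_j$. The $s_j$ sum to zero, so $W\ge\max_j|s_j|\ge\|\theta\|/(2\sqrt n)$.

For $t\in\{1,2,3\}$, let $g_t:=\langle\theta,m_j-m_l\rangle$, where $j,l$ index the probes $\pm tn^{-9}e_\cp$. Define $g_\infty$ in the same way from the tokens $\pm e_\cp$. Put $\lambda:=2\langle\theta,Y^{-\top}e_{\cx_0}\rangle$ and $\rho(\infty):=1/\kappa$. Part 1 of Lemma~\ref{lem:rows} gives
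\begin{align}\label{eq:probe}
|g_t-\lambda\rho(t)|\le\eta\poly\cdot\xi\|\theta\|,\qquad t\in\{1,2,3,\infty\}.
\end{align}
By Part 2 of that lemma, the queries of the probes are within $\eta\poly\cdot\|\theta\|$ of $\pm t\theta$.

{\bf Proof of Part 1.} Each $m_j$ is a convex combination of centered tokens, so $g_\infty\le W$. Thus $\lambda\le2\kappa W$ by Eq.~\eqref{eq:probe}. It follows that
\begin{align*}
W-2\log n-\eta\poly\cdot W\le g_1\le\frac{4\kappa}nW+\eta\poly\cdot W,
\end{align*}
where the first step is Part 3 of Lemma~\ref{lem:mean} for the two probes, and the second uses Eq.~\eqref{eq:probe} and $\rho(1)\le2/n$. Since $\kappa\le n^{1/3}$, we get $W\le3\log n$. This proves Part 1, and also $\lambda\le6\kappa\log n$.

{\bf Proof of Part 2.} Let $\Phi(t):=\log(\frac1n\sum_je^{ts_j})$. This function is convex, $\Phi(0)=\Phi'(0)=0$, and $\Phi'(t)=\langle\theta,m(t\theta)\rangle$. Put $\Delta(t):=\Phi'(t)-\Phi'(-t)$, and let $t\in\{1,2,3\}$.

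The map $m$ is $R^2$-Lipschitz and $\xi\le\poly\cdot\|\theta\|$. So Eq.~\eqref{eq:probe} gives $|\Delta(t)-\lambda\rho(t)|\le\eta\poly\cdot\|\theta\|^2$. On the other hand, Part 1 above and Part 4 of Lemma~\ref{lem:mean} give $\Delta(t)\ge\Phi'(1)\ge\|\theta\|^2/\poly$. For large $c_0$, it follows that $\lambda>0$ and
\begin{align*}
\Delta(t)=(1+O(1/n))\,\lambda\rho(t).
\end{align*}
This estimate is relative, so it applies however small $\theta$ is.

Put $\nu:=\kappa\log n/n$. Then $n\rho(t)=(1+O(\nu))\sinh t$, and $0\le\Phi(\pm t)\le3\Delta(3)=O(\nu)$. Therefore
\begin{align}\label{eq:moments}
2\sum_js_j\sinh(ts_j)=n\big(e^{\Phi(t)}\Phi'(t)-e^{\Phi(-t)}\Phi'(-t)\big)=(1+O(\nu))\,\lambda\sinh t,
\end{align}
where the second step uses that $\Phi'(t)$ and $-\Phi'(-t)$ are both nonnegative.

The function $\sinh s\cdot(\cosh s-\cosh1)^2$ is a fixed linear combination of $\sinh s$, $\sinh2s$ and $\sinh3s$, and it vanishes at $s=1$. Take this combination of the three equations~\eqref{eq:moments}. With the weights $w_j:=s_j\sinh s_j\ge0$, we obtain
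\begin{align*}
\sum_jw_j(\cosh s_j-\cosh1)^2=O(\nu\lambda),\qquad\sum_jw_j\ge\lambda/2,
\end{align*}
where the second bound is Eq.~\eqref{eq:moments} at $t=1$. We have $\nu\lambda=O(\kappa^2\log^2n/n)=o(1)$. So every term of the first sum is $o(1)$, and every $s_j$ is within $0.01$ of $\{0,\pm1\}$.

If all $s_j$ were within $0.01$ of zero, the first sum would be at least $\frac14\sum_jw_j\ge\lambda/8$. This is impossible, because $\nu=o(1)$.
\end{proof}

\subsection{Recovering an Assignment}\label{sub:decode}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c_0$ large enough for the lemmas above and for the estimates below.

{\bf Proof of Part 1.} Take $X,Y$ from Part 3 of Lemma~\ref{lem:target}. Their norms are at most $\poly$, so the output of the layer is $\poly$-Lipschitz in the prompt near $A$. The residual on $(A',B')$ thus has norm at most $\poly\cdot(2^{-n}+n^{-c_1})$. This is at most $n^{-c_0}/2$ for a large constant $c_1>c_0$.

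{\bf Proof of Part 2.} Suppose that $L'(X,Y,\beta)\le n^{-2c_0}$. We show that $\varphi$ is satisfiable. Call $\langle\theta,a\rangle$ the score of the unperturbed token $a$. We have $\|\ov a_j-a_j\|\le2\eta\sqrt d$. So, by Lemma~\ref{lem:ternary}, every score is within $0.02$ of $\{0,\pm1\}$, and some score is within $0.02$ of $\{\pm1\}$.

If $a$ and $2a$ are both tokens, then both scores are at most $0.02$ in absolute value. This covers the centering tokens and gives $|\theta_i|\le0.02$ for $i\in\mathcal I$. Hence all control tokens, gates and probes have absolute score at most $0.04$, and $|\langle\theta,o_j\rangle|\le0.001$. If $o_j-e_j$ had score near $\pm1$, then $o_j+2e_j$ would have score near $\mp2$. So both padding tokens have absolute score below $0.1$. The score near $\pm1$ must therefore belong to a formula token.

Let $\chi$ be the vector obtained by rounding $\theta$ to integers on the formula coordinates and setting the other coordinates to zero. For a formula token $a$, the number $\langle\chi,a\rangle$ is a multiple of $1/2$ and is within $0.06$ of the score of $a$. So it lies in $\{0,\pm1\}$, and $\chi\ne0$.

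The tokens $(e_{\cx_i}+e_{\cx_0})/2$ show that all $\chi_{\cx_i}$ have the same parity. Since they lie in $\{0,\pm1\}$ and are not all zero, they are all $\pm1$. The clause tokens then show that every clause has sum $\pm1$.
\end{proof}

\begin{corollary}\label{cor:lower}
There is an absolute constant $c$ for which the following is true. Suppose that
\begin{itemize}
\item $\gamma\in(0,1)$, and $n=n(d)$ is computable in time $\poly(d)$ with $2d+d^\gamma\le n\le d^{O(1)}$;
\item a randomized polynomial time algorithm receives a centered $n^{-c}$-smoothed prompt and a target in $[-3,3]^{n\times d}$;
\item for every centered $A_0$ and every target, with probability at least $2/3$ over the noise and its own coins, it outputs either a number within $n^{-c}$ of $\inf L$, or rational weights of loss at most $\inf L+n^{-c}$.
\end{itemize}
Then $\mathsf{NP}\subseteq\mathsf{BPP}$. The same holds for the loss with an output bias.
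\end{corollary}
\begin{proof}
Take an integer $c\ge\max\{c_1,2c_0\}+1$. Given $\varphi$, choose $d$ polynomial in $v+h$ with $40(v+h)\le\min\{d^\gamma,d^{1/3}\}$. Use the prompt of Theorem~\ref{thm:lower} as $A_0$, and sample the noise to the precision that the algorithm reads. With probability $1-o(1)$, every entry of the noise is at most $n^{-c_1}$ in absolute value.

The infimum is then at most $n^{-2c_0}/4$ if $\varphi$ is satisfiable, and at least $n^{-2c_0}$ otherwise, with or without a bias. An error of $n^{-c}$ separates the two cases. If the algorithm outputs weights, we can evaluate their loss to this accuracy in polynomial time, after subtracting the largest logit in each row.
\end{proof}

\end{document}
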